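# Untestable assumptions for causal cyclic graphs: the cycle-product condition is forced

Claude

*Autonomous unpublished manuscript*

## Abstract

Unknown shift interventions reveal the equations of a linear cyclic model, but not which equation belongs to which variable. The backShift method settles this by assuming that all cycle products are smaller than one. We ask what else could have been assumed. We classify, up to null sets, all assumptions on the connectivity matrix that are preserved by do-interventions and cannot be refuted by data. Only two of them identify the model: the cycle-product condition and its mirror image. If the assumption has to be preserved when variables are hidden, the same holds with total effects in place of direct effects. An irrefutable assumption that is preserved by both operations excludes nothing. Uniqueness and impossibility persist when the data come from a contractive system with latent variables. In large random systems, no method is more consistent across subsystems than a random guess.

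## 1 Introduction

Learning feedback from equilibrium data involves two tasks. One has to find the equations of the system, and one has to decide which variable each equation determines. We study the second task in the setting of Rothenhäusler, Heinze, Peters and Meinshausen [1]. The data in environment $j$ satisfy
$$x_j=Bx_j+c_j+e_j,\tag{1}$$
where $B\in\mathbb R^{p\times p}$ has zero diagonal. The noise $e_j$ has the same law in all environments and may reflect latent variables. The components of the shift $c_j$ are uncorrelated with each other and with the noise.

With three generic environments, the covariances determine the rows of $I-B$ up to order and scale [1, proof of Theorem 1]. Nothing more can be learned: every reordering with a nonzero diagonal can be rescaled to a model of the form (1) with the same distributions. The same ambiguity arises with independent non-Gaussian noise [2].

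In [1] it is removed by assuming
$$CP(B):=\max_{\text{cycles }(m_1,\dots,m_r,\,m_{r+1}=m_1)}\ \prod_{a=1}^r|B_{m_{a+1}m_a}|<1.\tag{2}$$
Generic data fit exactly one model satisfying (2), so they cannot refute the condition. It also remains true when some variables are held fixed. However, it can fail when a variable is not measured, even in a stable system (Section 4). This raises two questions. Is (2) one convention among many? And is there a replacement that does not depend on which variables are measured?

Earlier work gives sufficient conditions for identifiability or describes the ambiguity that remains. Stability identifies the model if its cycles are disjoint [2]. With intersecting cycles, the stable solutions cannot in general be recognized from a subset of the variables [3]. Recent papers characterize equivalence with latent variables [4], recover the graph of strongly connected components [5], and find the identifiable effects in a known graph [6]. Marginalization of cyclic models is developed in [7, 8], and agreement across subsets of variables is proposed in [9] as a way to evaluate algorithms. In game theory, consistency is one of six axioms in a characterization of the core of assignment problems [10]. We know of no earlier result showing that an identifying assumption for cyclic models is the only possible one.

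Section 2 formalizes the questions and Section 3 answers them. Section 4 gives examples. The proofs are in the Appendix.

## 2 Method

### 2.1 Notation

A *model* on $p\ge2$ variables is an invertible matrix $D$, considered up to scaling of its rows. Its connectivity matrix has entries $B_{ij}=-D_{ij}/D_{ii}$ for $i\ne j$. For a permutation $\sigma$, let $D^\sigma_{ij}:=D_{\sigma(i)j}$. We call the matrices $D^\sigma$ the *labelings* of $D$. The data determine the set of labelings.

Two operations produce a model on a subset $S$ with $|S|\ge2$. Write $H$ for its complement.

- *Intervening* on $H$ holds these variables constant and leaves $D_{SS}$.
- *Hiding* $H$ means that these variables are neither measured nor shifted. Their noise becomes part of $e_j$, and the model is $D_{SS}-D_{SH}D_{HH}^{-1}D_{HS}$.

A model is *contractive* if it arises by hiding variables in a system whose connectivity matrix has spectral norm below one. Such a system is stable under every intervention. The contractive models form the class
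$$\mathcal K=\{D:\ KD+(KD)^T\succ0\text{ for some diagonal }K\}.$$
Indeed, a positive definite symmetric part is inherited by Schur complements. Conversely, for small $\varepsilon>0$ the matrix $B'=I-\varepsilon KD$ has norm at most $\theta^2$ for some $\theta\in(0,1)$. Hiding the second half of the system with connectivity matrix $\left(\begin{smallmatrix}0&\theta I\\ B'/\theta&0\end{smallmatrix}\right)$ then gives $\varepsilon KD$.

### 2.2 Assumptions

An *assumption* $\mathcal C$ specifies, for each $p\ge2$, a Borel set of admitted matrices that is invariant under scaling rows and under renaming variables. We require neither continuity nor independence of the units of measurement. Inclusions and equalities between classes are meant for every $p$ and up to Lebesgue null sets.

We consider four properties.

- **(I)** $\mathcal C$ is *identifying* if almost every $D$ has at most one labeling in $\mathcal C$.
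- **(U)** $\mathcal C$ is *untestable on* a class $\mathcal U$ if almost every $D\in\mathcal U$ has at least one labeling in $\mathcal C$.
- **(Do)** For almost every $D\in\mathcal C$, all models obtained by intervening are in $\mathcal C$.
- **(H)** For almost every $D\in\mathcal C$, all models obtained by hiding are in $\mathcal C$.

The class $\mathcal K$ satisfies (Do) and (H). It is not identifying, because it is open and contains both labelings of $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$.

### 2.3 Population methods

Let $\mathcal W$ be the class defined by (2). Its mirror image $\mathcal M$ consists of the models in which every cycle of the complete directed graph has absolute product larger than one.

Decomposing permutations into cycles shows that $D\in\mathcal W$ if and only if the identity is the unique maximizer of $\prod_i|D_{\sigma(i)i}|$. This is the assignment problem solved by backShift. The class $\mathcal M$ corresponds to the unique minimizer. Both classes therefore satisfy (I) and (Do) and are untestable on all models.

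The involution $D^*:=D^{-T}$ commutes with relabeling, respects row scaling and null sets, and maps $\mathcal K$ to itself. Hiding the complement of $S$ yields $((D^*)_{SS})^*$. Hence $\mathcal C$ satisfies (H) if and only if its image $\mathcal C^*$ satisfies (Do).

The total effect of $x_j$ on $x_i$ is $T_{ij}=(D^{-1})_{ij}/(D^{-1})_{jj}$. With $T_{ii}:=0$, the connectivity matrix of $D^*$ is $-T^T$, so
$$\mathcal W^*=\{D:\ CP(T)<1\}.$$
We call the choice of the labeling in $\mathcal W^*$ the *total-effect rule*. It costs $O(p^3)$ operations, since it applies the assignment step of backShift to $D^{-T}$. Maximizing the diagonal product of a mixing matrix is a known normalization in independent component analysis and econometrics; see the discussion in [11].

## 3 Identifiability

Let $\mathcal U$ be either the class of all models or the class $\mathcal K$. Our main result describes every untestable assumption that survives interventions (the proof is in Appendix A).

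**Theorem 1.** *An assumption satisfying (Do) is untestable on $\mathcal U$ if and only if it contains one of the classes $\mathcal U$, $\mathcal W$ and $\mathcal M$.*

This answers both questions of the introduction.

**Corollary 2.** *Let $\mathcal C$ be untestable on $\mathcal U$.*

*(i) If $\mathcal C$ satisfies (I) and (Do), then $\mathcal C=\mathcal W$ or $\mathcal C=\mathcal M$.*

*(ii) If $\mathcal C$ satisfies (I) and (H), then $\mathcal C=\mathcal W^*$ or $\mathcal C=\mathcal M^*$.*

*(iii) If $\mathcal C$ satisfies (Do) and (H), then it contains $\mathcal U$. In particular, it is not identifying.*

The mirror classes reject every model with sufficiently weak edges. Once they are set aside, backShift makes the only choice that is consistent under interventions. The total-effect rule makes the only choice that is consistent under hiding.

The proof of Theorem 1 uses large systems and invariance under renaming. For identifying assumptions that are untestable on all models, neither is needed (Appendix B).

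**Theorem 3.** *Let $V$ be a finite set of at least three variables. For each $S\subseteq V$ with $|S|\ge2$, let $\mathcal C_S$ be a Borel set of models on $S$ that contains exactly one labeling of almost every model. Suppose this family satisfies (Do). Then either $\mathcal C_S=\mathcal W$ for all $S\ne V$, or $\mathcal C_S=\mathcal M$ for all $S\ne V$. Moreover, the family does not satisfy (H).*

One might still hope for a method that is consistent on most subsystems. Fix $k\ge2$. For every set $S$ of $k$ variables, let $\mathcal C_S$ be any Borel set containing exactly one labeling of almost every model on $S$.

Let $D[S|H]$ be the model on $S$ obtained by hiding $H$ and intervening on all remaining variables. Define $a_s(\sigma)$ as the fraction of disjoint pairs $(S,H)$, with $|S|=k$ and $|H|=s$, for which $D^\sigma[S|H]\in\mathcal C_S$. It measures how often the answers on subsystems agree with the global labeling $\sigma$.

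**Theorem 4.** *Let the entries of $D$ be i.i.d. with a log-concave density of mean zero and variance one. There is a constant $C_k$, depending only on $k$, such that for $t\ge1$, $u>0$ and $1\le s\le p-k$,*
$$P\Big(\max_\sigma\Big|a_s(\sigma)-\frac1{k!}\Big|>u+\frac{C_kt}{s^{1/4}}\Big)\le P\big(\max_{i,j}|D_{ij}|>t\big)+2\,p!\,e^{-2u^2p^2/(s+k)^2}.$$

The proof is in Appendix C. Log-concave laws have exponential tails, so we may take $t$ of order $\log p$. For $(\log p)^5\le s\le p^{1/3}$, the agreement then tends in probability to $1/k!$, the rate of a random guess. This holds even for the best global labeling.

**Corollary 5.** *Let $D$ have i.i.d. entries uniform on $[-1,1]$. The supremum, over assumptions satisfying (I), (Do) and (H), of the probability that some labeling of $D$ is admitted lies between $e^{-p^2\log p}$ and $e^{-cp^2}$ for all large $p$. Here $c>0$ is an absolute constant.*

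If either (Do) or (H) is dropped, this probability can be one.

## 4 Examples

Omitting shifts and noise, consider
$$x_1=-ax_2-bx_3,\qquad x_2=x_1,\qquad x_3=x_2.$$
Setting 1 has $(a,b)=(0.6,0.6)$ and Setting 2 has $(a,b)=(1.2,-0.6)$. In both, $D+D^T$ is strictly diagonally dominant with positive diagonal, so $D=I-B$ is in $\mathcal K$. In Setting 1 we also have $CP(B)=0.6$, and $B$ and all its principal submatrices have spectral radius below one.

The loop between $x_1$ and $x_2$ has gain $-a$ if $x_3$ is fixed and $-(a+b)$ if it is hidden. The columns of $D^{-1}$ are proportional to $(1,1,1)$, $(-a-b,1,1)$ and $(-b,-b,1+a)$. The table shows the total effect of $x_1$ on $x_2$ that each rule reports at the population level. The true value is always $1$.

| Setting | Rule | All measured | $x_3$ fixed | $x_3$ hidden |
|---|---|---|---|---|
| 1 | backShift | $1$ | $1$ | $-5/6$ |
| 1 | total-effect | $-5/6$ | $1$ | $-5/6$ |
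| 2 | backShift | $-5/3$ | $-5/6$ | $1$ |
| 2 | total-effect | $1$ | $-5/6$ | $1$ |

The sign reported by backShift changes when $x_3$ is hidden. The sign reported by the total-effect rule changes when $x_3$ is fixed.

## 5 Conclusion

Apart from its mirror image, the cycle-product condition is the only untestable identifying assumption that survives interventions. No untestable identifying assumption survives both interventions and hiding, even for contractive systems. To identify feedback consistently across subsystems, one must therefore accept an assumption that some data refute, or use information beyond the connectivity matrix, such as the targets of the shifts. Our statements hold up to null sets and do not restrict what can be done for a fixed sparse graph.

# Appendix

## A Untestable assumptions – Proof of Theorem 1

We use a standard scaling fact (cf. [12]). If $CP(B)<1$ and the off-diagonal entries of $B$ are nonzero, there is a vector $\alpha$ with
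$$\log|B_{ab}|<\alpha_b-\alpha_a\qquad(a\ne b).\tag{3}$$
To see this, give the step from $a$ to $b$ the weight $\log|B_{ab}|+\varepsilon$, with $\varepsilon>0$ so small that all cycles have negative weight. Let $\alpha_b$ be the largest weight of a walk ending at $b$, allowing the empty walk. Applied to reciprocal entries, this gives the reverse inequality for models in $\mathcal M$.

The proof below plays order $p^2$ independent trials against $p!$ labelings. This device is borrowed from the argument of Nešetřil and Rödl for orderings of graphs [13].

*Proof of Theorem 1.* "If": Each of the three classes is untestable on $\mathcal U$, and so is any larger class.

"Only if": Suppose $\mathcal C$ contains none of them. We construct a random $D\in\mathcal U$ that has a density and, with positive probability, no admitted labeling.

**Step 1: excluded sets.** There are compact sets $F_+$ and $F_-$ of connectivity matrices, of sizes $k$ and $l$, which have positive measure and whose models are not in $\mathcal C$, such that for all $a\ne b$
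$$\begin{aligned}-L\le\log|B_{ab}|&<\alpha_b-\alpha_a&&(B\in F_+),\\ \beta_b-\beta_a<\log|B_{ab}|&\le L&&(B\in F_-).\end{aligned}\tag{4}$$
Here $\alpha$, $\beta$ and $L>0$ are fixed. This is possible because countably many rational choices cover $\mathcal W$ and $\mathcal M$ up to null sets. By adding constants we may assume $\alpha\ge0$ and $\beta\le0$.

There is also a compact set $F_0\subset\mathcal U\setminus\mathcal C$ of $m\times m$ matrices with nonzero entries that has positive measure. If $\mathcal U=\mathcal K$, countably many row scalings suffice in the definition of $\mathcal K$. We may then assume $D+D^T\succeq\delta I$ on $F_0$ for some $\delta>0$. Otherwise put $\delta=1$. Increase $L$ until $\log|D_{ij}|\in[-L,L]$ for all entries of all $D\in F_0$.

**Step 2: the random model.** Let $q>\max(k,l)$ be prime and put $n=2(m+2)klq$. For each *type* $(a,b)\in\{1,\dots,k\}\times\{1,\dots,l\}$, take $n$ blocks of $m$ variables. There are $p=klnm=O(q)$ variables in total.

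For a variable $i$ of type $(a,b)$, put $\alpha(i)=\alpha_a$ and $\beta(i)=\beta_b$. Define
$$J_{ij}=[-L+\beta(i)+\beta(j),\ L+\alpha(i)+\alpha(j)]\supseteq[-L,L].$$
Let $\nu_{ij}=\nu_{ji}$ be the law of $\pm e^U$, with $U$ uniform on $J_{ij}$ and an independent fair sign.

Draw the diagonal blocks of $D$ independently and uniformly from $F_0$. Cut the real line at the multiples of $\eta=\delta/(2p)$. Independently for each pair $i<j$ in different blocks, draw $D_{ij}$ from $\nu_{ij}$. Then draw $D_{ji}$ from $\nu_{ij}$ conditioned on the negative of the interval containing $D_{ij}$. Both entries have law $\nu_{ij}$, and $|D_{ij}+D_{ji}|\le\eta$.

The matrix $D$ has a density, and $\log|D_{ij}|\in J_{ij}$ for all $i,j$. If $\mathcal U=\mathcal K$, then $D+D^T\succeq(\delta-p\eta)I\succ0$. In either case $D\in\mathcal U$ almost surely.

**Step 3: an independent submatrix.** Fix $\sigma$. If it fixes some block pointwise, then $D^\sigma$ has a principal submatrix in $F_0$. By (Do), $D^\sigma\notin\mathcal C$ almost surely.

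Otherwise choose in every block a representative $i$ with $\sigma(i)\ne i$. Say that distinct representatives $i,j$ conflict if $\sigma(i)$ lies in the block of $j$ or $\sigma(j)$ lies in the block of $i$. Each representative conflicts with at most $m+1$ others. By the choice of $n$, greedy selection gives a conflict-free set $R$ with $2q$ representatives of every type.

Put $E=(D^\sigma)_{RR}$. Since $\sigma(R)\cap R=\emptyset$, no two entries of $E$ occupy transposed positions in $D$. Its off-diagonal entries lie outside the diagonal blocks of $D$. They are therefore independent with laws $\nu_{\sigma(i)j}$, and independent of the diagonal of $E$.

Condition on this diagonal and write $d_i=\log|E_{ii}|\in J_{\sigma(i)i}$.

**Step 4: two cases.** Call a type *high* if at least $q$ of its members in $R$ have $d_i\ge0$.

Suppose first that for every $a$ some type $(a,b)$ is high. Then there are disjoint sets $R_1,\dots,R_k\subset R$ of size $q$ with $\alpha(i)=\alpha_a$ and $d_i\ge0$ on $R_a$. For $i\in R_a$, $j\in R_{a'}$, $a\ne a'$ and $B\in F_+$, the bounds (4) give
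$$-L\le d_i+\log|B_{aa'}|\le L+\alpha(\sigma(i))+\alpha(j).$$

Otherwise there is an $a$ for which no type $(a,b)$ is high. Then there are disjoint sets $R_1,\dots,R_l\subset R$ of size $q$ with $\beta(i)=\beta_b$ and $d_i<0$ on $R_b$. For $i\in R_b$, $j\in R_{b'}$, $b\ne b'$ and $B\in F_-$,
$$-L+\beta(\sigma(i))+\beta(j)\le d_i+\log|B_{bb'}|\le L.$$

Write $(F,r)$ for $(F_+,k)$ in the first case and $(F_-,l)$ in the second. In both cases, the values of $E_{ij}$ needed to produce any $B\in F$ lie in the support of $\nu_{\sigma(i)j}$. The density there is at least $1/(2\Lambda|x|)$, where $\Lambda$ is the largest length of the intervals $J_{ij}$.

Choose one index from each of $R_1,\dots,R_r$. The corresponding principal submatrix has its connectivity matrix in $F$ with conditional probability at least
$$(2\Lambda)^{-r(r-1)}\int_F\prod_{a\ne b}\frac{dB_{ab}}{|B_{ab}|}\ \ge\ \gamma,$$
where $\gamma>0$ does not depend on $q$, on $\sigma$ or on the diagonal.

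**Step 5: counting.** Identify each $R_a$ with $\mathbb Z_q$. For $u,v\in\mathbb Z_q$, choose the index $u+av$ from $R_a$. Any two of these $q^2$ choices share at most one index, so they involve disjoint off-diagonal entries. By (Do) and invariance under renaming,
$$P(D^\sigma\in\mathcal C)\le(1-\gamma)^{q^2}.$$
There are $p!=e^{O(q\log q)}$ labelings. Thus the probability that any of them is admitted tends to zero as $q\to\infty$, and $\mathcal C$ is not untestable on $\mathcal U$. ∎

*Proof of Corollary 2.* (i) Since $\mathcal U$ is not identifying, $\mathcal C$ contains $\mathcal W$ or $\mathcal M$. Each of these already contains a labeling of almost every model, so (I) forces equality.

(ii) Apply (i) to $\mathcal C^*$ and use $\mathcal U^*=\mathcal U$.

(iii) By Theorem 1, it suffices to show that an assumption which satisfies (H) and contains $\mathcal W$ or $\mathcal M$ contains all models. We first obtain almost every $D$ by hiding variables in a model $\tilde D$ from either class.

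For $\mathcal W$, replace each edge of weight $B_{ij}$ by $n$ parallel paths of length two through new variables. Give the new edges weights of modulus $\sqrt{|B_{ij}|/n}$, so that each path has product $B_{ij}/n$. For large $n$ all weights have modulus below one.

For $\mathcal M$, add one variable $c$ and put
$$\tilde D_{ij}=D_{ij}-D_{ii}+t,\qquad \tilde D_{ic}=t-D_{ii},\qquad \tilde D_{cj}=\tilde D_{cc}=1.$$
Hiding $c$ gives $D$. For almost every $D$, the off-diagonal entries have nonzero limits as $t\to0$, while $\tilde D_{ii}=t$. Every cycle visits an original variable, so all cycle products tend to infinity.

Both classes are open. Replacing the block $\tilde D_{SS}$ by the Schur complement, and keeping the other blocks, is a measure-preserving change of coordinates near $\tilde D$. By (H) and Fubini's theorem, almost every matrix near $D$ is admitted. Countably many such neighborhoods cover almost all models. ∎

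## B A fixed set of variables – Proof of Theorem 3

The first two steps are related to the three-alternative argument in Arrow's theorem [14] and to the derivation of utilitarianism from invariance axioms [15].

*Proof.* **Step 1: three variables.** Let $G$ be the multiplicative group $\mathbb R\setminus\{0\}$. For distinct variables $a,b$, consider the model on $\{a,b\}$ that assigns a row $r$ to $a$ and a row $r'$ to $b$. Let $A_{ab}\subset G^2$ be the set of pairs $(r_a/r_b,\ r'_a/r'_b)$ for which it is admitted. By hypothesis,
$$\text{for almost all }(u,u'),\text{ exactly one of }(u,u'),\ (u',u)\text{ is in }A_{ab}.\tag{5}$$

Fix distinct $a,b,c$ and put $X=A_{ab}$, $Y=A_{bc}$, $Z=A_{ca}$. Two rows $r,r'\in G^3$ determine three pairs of ratios $x,y,z\in G^2$ with $xyz=1$.

We claim that the set of $(r,r')$ with $x\in X$, $y\in Y$ and $z\in Z$ is null. Otherwise Fubini's theorem gives a set of triples $(r,r',r'')$ of positive measure for which both $(r,r')$ and $(r,r'')$ have this property. Almost every such triple has an admitted labeling. By symmetry, suppose it assigns $r$ to $b$ and $r'$ to $a$. Intervening on $c$ shows that the transposed pair of $x$ is in $X$, contrary to (5).

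Exchanging $r$ and $r'$ shows that the set with $x\notin X$, $y\notin Y$ and $z\notin Z$ is also null. Put $Z'=\{w:w^{-1}\notin Z\}$. For almost all $(x,y)$ we obtain
$$x\in X,\ y\in Y\ \Rightarrow\ xy\in Z',\qquad x\notin X,\ y\notin Y\ \Rightarrow\ xy\notin Z'.\tag{6}$$

**Step 2: the rule on pairs.** Write $\operatorname{supp}$ for essential support. The set of $y$ with $yX\subseteq Z'$ up to a null set is closed, by continuity of translation in $L^1_{\rm loc}$. By (6) it contains $\operatorname{supp}Y$. Likewise $yX^c\subseteq (Z')^c$ for every $y\in\operatorname{supp}Y^c$. The same statements hold with $X$ and $Y$ exchanged.

By (5), every point $(t,t)$ lies in the supports of $X$, $X^c$, $Y$ and $Y^c$. Taking $t=1$ gives $X=Y=Z'$. Taking general $t$ gives $(t,t)X=X$. By Fubini's theorem,
$$X=\{(u,u'):u/u'\in Q\}$$
for a measurable $Q\subset G$. From (5) we get $Q^{-1}=Q^c$, and hence also $Z=X$.

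The set $\Sigma=\{g:gQ\subseteq Q\text{ up to a null set}\}$ is a closed semigroup containing $\operatorname{supp}Q$. Therefore $\Sigma\cup\Sigma^{-1}=G$, and in particular $\pm1\in\Sigma$. Also $\Sigma\ne G$, since neither $Q$ nor $Q^c$ is null. The closed subgroup $\Sigma\cap\Sigma^{-1}$ is proper and contains $-1$, so it is discrete.

A short interval $(1,1+\varepsilon)$ is thus partitioned by the relatively closed sets $\Sigma$ and $\Sigma^{-1}$, and lies in one of them. If it lies in $\Sigma$, then $\Sigma\supseteq\{|g|\ge1\}$. Equality holds, since any further element would generate $G$ together with this set. It follows that $Q=\{|g|>1\}$ up to a null set. This says $|r_ar'_b|>|r_br'_a|$, which is the class $\mathcal W$. The other case gives $\mathcal M$.

The three pairs in a triple have the same class. Any two pairs in $V$ are linked through triples, so all pairs have the same class.

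**Step 3: larger sets.** Suppose this class is $\mathcal W$. The other case follows by taking entrywise reciprocals. By (Do), for almost every matrix, an admitted labeling is *locally optimal*: no exchange of two rows increases its absolute diagonal product.

Let $S\ne V$ and $c\in V\setminus S$. Take $D\in\mathcal W$ on $S$ with nonzero entries. By (3), adding row and column constants to $\log|D_{ij}|$ gives weights with $w_{ii}=0$ and $w_{ij}<-\varepsilon$ for $i\ne j$, for some $\varepsilon>0$. Border $D$ by a row and a column such that, in this normalization,
$$w_{ic}=w_{ci}=0\quad(i\in S),\qquad w_{cc}=\varepsilon.$$

Suppose a labeling assigns row $c$ to $j\in S$, and row $j$ to $b\ne j$. Exchanging these rows gains $-w_{jb}>0$ if $b\in S$, and $\varepsilon$ if $b=c$. A locally optimal labeling therefore assigns row $c$ to $c$. If it assigns a row $i\in S$ to $j\ne i$, exchanging rows $i$ and $c$ gains $-w_{ij}-\varepsilon>0$. So only the identity is locally optimal.

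These strict inequalities persist near the bordered matrix. Almost every matrix there has an admitted labeling, which must be the identity. By (Do), almost every matrix near $D$ is admitted. Thus $\mathcal C_S\supseteq\mathcal W$, and uniqueness of the admitted labeling gives equality.

**Step 4: failure of (H).** On three variables, every even permutation differs from every odd one by a single exchange.

If the class on pairs is $\mathcal W$, let all off-diagonal entries of $B$ equal $0.9$. The absolute diagonal products are $1$ for the identity, $0.81$ for the transpositions and $0.729$ for the 3-cycles. Only the identity is locally optimal, so almost all nearby models are admitted. Hiding one variable gives cycle product $81$, violating (H) on a set of positive measure.

If the class on pairs is $\mathcal M$, let $B_{12}=-4$ and let the other off-diagonal entries equal $2$. The products are $1$ for the identity, $8,4,4$ for the transpositions and $16,8$ for the 3-cycles. Only the identity is a local minimum, so almost all nearby models are admitted. Hiding the third variable gives cycle product $0$, and (H) again fails on a set of positive measure. ∎

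## C Random systems – Proof of Theorem 4

We use three facts. The constants $C$ and $C_k$ may change from line to line.

**(a)** A log-concave density $f$ on $\mathbb R^k$ with mean zero and identity covariance satisfies $f(x)\le e^{b_k-a_k|x|}$, where $a_k,b_k>0$ depend only on $k$ [16]. On each line parallel to $h$ it is unimodal, so the integral of $|f(x+h)-f(x)|$ over the line is at most $2|h|$ times the supremum of $f$ on that line. Consequently, a log-concave vector $W$ with covariance $\Gamma\succ0$ satisfies
$$d_{TV}(W+h,W)\le C_k|\Gamma^{-1/2}h|.$$

**(b)** For a nonzero quadratic polynomial $g$ and a vector $y$ with a log-concave density, $P(|g(y)|\le\delta\,\mathbb E|g(y)|)\le C\sqrt\delta$ for all $\delta>0$ [17].

**(c)** Consider finitely many indicator functions of independent variables. Suppose each variable enters at most a fraction $\varphi$ of them. Then their average deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/\varphi}$ [18].

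*Proof of Theorem 4.* All $D^\sigma$ have the same law, so consider the identity. Condition on the diagonal of $D$, and suppose its entries are nonzero and bounded by $t$ in modulus. We show that for every pair $(S,H)$,
$$\big|P(D[S|H]\in\mathcal C_S)-1/k!\big|\le C_kts^{-1/4}.\tag{7}$$

**Step 1: comparison with exchangeable rows.** Let $A=D_{H,S\cup H}$. Almost surely $D_{HH}$ is invertible. Let $N$ be an $(s+k)\times k$ matrix, chosen measurably from $A$, whose orthonormal columns span $\ker A$. Denote its rows by $n_j^T$. Its submatrix $N_S$ is invertible, and row $i$ of $D[S|H]$ equals $Z_i^TN_S^{-1}$, where
$$Z_i=\sum_{j\in S\cup H}D_{ij}n_j.$$

Define $Z'_i$ by replacing $D_{ii}$ with an independent draw from the entry distribution. Given $A$, the $Z_i$ are independent, and the $Z'_i$ are i.i.d. with a density. The model built from the $Z'_i$ has exchangeable rows, so it lies in $\mathcal C_S$ with probability exactly $1/k!$. The left side of (7) is thus at most $\sum_{i\in S}\mathbb E\,\tau_i$, where $\tau_i$ is the total variation distance between $Z_i$ and $Z'_i$ given $A$.

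Given $A$, the vector $\sum_{j\ne i}D_{ij}n_j$ is log-concave with covariance $I-n_in_i^T$. By (a),
$$\tau_i\le\min\{1,\ C_k(t+1)g_i^{-1/2}\},\qquad g_i:=\frac{1-|n_i|^2}{|n_i|^2}.\tag{8}$$

**Step 2: the size of $g_i$.** Let $y$ be column $i$ of $A$, let $A'$ consist of the other columns, and put $M=(A'A'^T)^{-1}$. We have $1-|n_i|^2=y^T(AA^T)^{-1}y$. The Sherman–Morrison formula then gives $g_i=y^TMy$, which is positive almost surely. The vector $y$ has i.i.d. entries and is independent of $A'$, so $\mathbb E(g_i\mid A')=\operatorname{tr}M$.

Let $\Delta_h$ be the distance from row $h$ of $A'$ to the span of the other rows. Then $\operatorname{tr}M=\sum_{h\in H}\Delta_h^{-2}$, the negative second moment identity of [19]. That span has codimension $k$, and row $h$ has one fixed entry, of modulus at most $t$. Hence $\mathbb E\Delta_h^2\le k+t^2$. The inequality between harmonic and arithmetic means gives
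$$\mathbb E\frac1{\operatorname{tr}M}\le\frac1{s^2}\sum_{h\in H}\mathbb E\Delta_h^2\le\frac{k+t^2}{s}.$$

Split (8) according to whether $g_i\le\delta\operatorname{tr}M$. By (b) and Jensen's inequality,
$$\mathbb E\,\tau_i\le C\sqrt\delta+\frac{C_kt^2}{\sqrt{\delta s}}.$$
The choice $\delta=t^2/\sqrt s$ proves (7).

**Step 3: all labelings.** Each off-diagonal entry of $D$ enters at most a fraction $(s+k)^2/p^2$ of the models $D[S|H]$. By (7) and (c), the event that $D^\sigma$ has diagonal bounded by $t$ and
$$|a_s(\sigma)-1/k!|>u+C_kts^{-1/4}$$
has probability at most $2e^{-2u^2p^2/(s+k)^2}$. A union bound over $\sigma$ completes the proof. ∎

*Proof of Corollary 5.* Let $\mathcal C$ satisfy (I), (Do) and (H). Enlarge its two-variable part by admitting the labeling in $\mathcal W$ whenever neither labeling is admitted. Almost surely, $D^\sigma\in\mathcal C$ implies $a_s(\sigma)=1$.

Rescale the entries to variance one. Apply Theorem 4 with $k=2$, $t=\sqrt3$, $u=1/4$, and a fixed $s$ so large that $C_2ts^{-1/4}\le1/8$. Some labeling is admitted with probability at most
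$$2\,p!\,e^{-p^2/(8(s+2)^2)},$$
which gives the upper bound.

For the lower bound, take strict diagonal dominance, $|D_{ii}|>\sum_{j\ne i}|D_{ij}|$ for all $i$. This assumption is identifying, since the largest entry of each row must be on the diagonal. It is inherited by principal submatrices and by Schur complements [20]. One row satisfies it with probability
$$\int_0^1\frac{x^{p-1}}{(p-1)!}\,dx=\frac1{p!}.$$
The events for different labelings are disjoint, so some labeling is admitted with probability $(p!)^{1-p}\ge e^{-p^2\log p}$. ∎
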